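# Weighted empirical likelihood ratio confidence intervals for quantiles with coverage accuracy of every order

Claude

*Autonomous unpublished manuscript*

Ren (2008) expanded the smoothed weighted empirical log-likelihood ratio for a quantile to fourth order. The resulting coverage equation contains a first order error term and gives the accuracy $O(n^{-1/2})$ for right censored data. We extend the expansion to a convergent series with an explicit remainder, valid under any censoring. For right censored and doubly censored data we prove, under explicit conditions, that the first order term is absent: the $k$th order interval has theoretical coverage error $O(n^{-\lfloor k/2\rfloor-1})$, and we find the leading term when $k$ is odd. We then construct, from the data alone, intervals whose actual coverage error is smaller than any prescribed power of $1/n$. They involve no bandwidth and no randomization, and the densities need only be continuous near the quantile. The proofs rest on Edgeworth expansions of every order for functionals of the nonparametric maximum likelihood estimator.

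## 1. Introduction

For smooth function models, Owen's (1988) empirical likelihood intervals have coverage error $O(n^{-1})$, and $O(n^{-2})$ after Bartlett correction (DiCiccio, Hall and Romano (1991)). For a quantile of a complete sample the error is of order $n^{-1/2}$, and kernel smoothing restores the two faster rates (Chen and Hall (1993)). We study coverage accuracy for

$$\theta_0=F_0^{-1}(q),\qquad 0<q<1,$$

when an i.i.d. sample $X_1,\dots,X_n$ from a continuous d.f. $F_0$ on $(0,\infty)$ is censored in one of the following ways.

***Doubly censored sample.*** The pairs $(Z_i,Y_i)$ are i.i.d., independent of the lifetimes, and satisfy $0\le Z_i\le Y_i\le\infty$. One observes

$$O_i=(V_i,\delta_i)=\begin{cases}(X_i,1),&Z_i<X_i\le Y_i,\\ (Y_i,2),&X_i>Y_i,\\ (Z_i,3),&X_i\le Z_i.\end{cases}\tag{1.1}$$

We call $\delta_i$ the *label* of $V_i$.

***Right censored sample.*** This is (1.1) with $Z_i\equiv0$.

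***Case 1 partly interval censored sample with random allocation.*** This is (1.1) when each subject has either $(Z_i,Y_i)=(0,\infty)$ or $Z_i=Y_i$.

Ren (2008) introduced smoothed weighted empirical likelihood ratio confidence intervals of order $k$ ($k$-WELRCI). By Theorem 1 of that paper, for $k\le4$ their theoretical coverage is

$$1-\alpha+O(\|F_{n,k}-G_0\|)+O(C_n^{-(k+1)}).\tag{1.2}$$

Here $C_n$ is the convergence rate of the nonparametric maximum likelihood estimator (NPMLE), which is $\sqrt n$ for (1.1). The first order term $\|F_{n,k}-G_0\|$ is a local uniform distance between the d.f. of the truncated expansion and its limit. Ren deduced the accuracy $O(n^{-1/2})$ for right censored data. Whether the first order term can be deleted, which would give the equation called best possible in her Remark 4, was left open.

Other higher order results concern right censoring. Chen and Lo (1996) and Wang and Zheng (1998) gave one-term Edgeworth expansions for the studentized Kaplan–Meier estimator. The U-statistic approximations of Babu (1991) and Lai and Wang (1993) are accurate to $o(n^{-1})$. Strawderman and Wells (1997) and James (1997) obtained bootstrap refinements, and Mykland (1995) studied improved accuracy through dual likelihood. We know of no coverage result of arbitrary order for these data. For doubly censored data the NPMLE is asymptotically normal (Chang (1990), Gu and Zhang (1993)), but we know of no Edgeworth expansion for it.

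Our results are as follows.

(a) Ren's expansion holds to every order, with a nonasymptotic remainder, under any censoring.

(b) For (1.1), the first order term in (1.2) can be deleted for every $k$, and for even $k$ a further factor $n^{-1/2}$ is gained.

(c) The theoretical coverage in (b) refers to an unknown critical value. For (1.1), we also give intervals computed from the data whose one-sided and two-sided coverage errors are of any prescribed polynomial order.

The main difficulty is that the NPMLE of $F_0(\theta_0)$ is a discrete, implicitly defined function of the ordered labels, while its characteristic function must be bounded at all polynomial frequencies. We do this by exchanging short strings of labels that move the estimator by amounts of order $n^{-1},n^{-2},n^{-3},\dots$.

Several tools are borrowed. The strings are the Thue–Morse words, whose cancellation properties go back to Prouhet (1851) and Mal'cev (1953). Using the spread of scores in place of Cramér's condition follows Albers, Bickel and van Zwet (1976). Conditioning on all but a few variables and expanding the nonlinear part follows Callaert, Janssen and Veraverbeke (1980) and Bickel, Götze and van Zwet (1986). Successive empirical Cornish–Fisher corrections are due to Hall (1983), Withers (1983) and Abramovitch and Singh (1985).

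Section 2 recalls the likelihood, Section 3 states the main theorem and Section 4 constructs the intervals in (c). Section 5 describes what remains open. The proofs are in Section 6 and the Appendix.

## 2. Weighted empirical likelihood

Write the NPMLE as $\hat F_n(x)=\sum_i\hat p_iI\{W_i\le x\}$, where $0=W_0<W_1<W_2<\cdots$ and $\hat p_i>0$. Any missing mass is placed at the largest observation, so that $\sum_i\hat p_i=1$. The weighted empirical likelihood ratio of a probability vector $(p_i)$ is $\prod_i(p_i/\hat p_i)^{n\hat p_i}$ (Ren (2001)).

Ren (2008) interpolates the d.f. of $(p_i)$ linearly between the $W_i$. With

$$U_i(\theta)=\min\Big\{1,\frac{(\theta-W_{i-1})_+}{W_i-W_{i-1}}\Big\}-q,$$

the smoothed log-likelihood ratio statistic for the quantile is

$$\ell_n(\theta)=-2\log\sup\Big\{\prod_i(p_i/\hat p_i)^{n\hat p_i}:\ \sum_ip_iU_i(\theta)=0\Big\}.\tag{2.1}$$

Without interpolation the statistic is $2n\,\mathrm{KL}(\hat F_n(\theta))$, where

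$$\mathrm{KL}(x)=x\log\frac xq+(1-x)\log\frac{1-x}{1-q}.$$

## 3. Weighted empirical likelihood ratio confidence intervals

Put $U_i=U_i(\theta_0)$, $\hat\mu_j=\sum_i\hat p_iU_i^j$ and $\hat\eta=q+\hat\mu_1$. Thus $\hat\eta$ is the interpolated NPMLE at $\theta_0$. With $[\lambda^j]$ denoting a Taylor coefficient at zero, let

$$\omega(\lambda)=\sum_i\frac{\hat p_iU_i^2}{1+\lambda U_i},\qquad \hat a_j=\frac{2\hat\mu_2}{(j+1)(j+2)}[\lambda^j]\,\omega(\lambda)^{-j-1},$$

$$B_n^{(k)}=\frac{n(\hat\eta-q)^2}{\hat\mu_2}\sum_{j=0}^k\hat a_j(\hat\eta-q)^j.$$

Here $\hat a_0=1$, and $\hat a_1,\dots,\hat a_4$ are Ren's coefficients. Their population values are

$$a_j=\frac{2\,[\lambda^j]\{(1+(1-q)\lambda)(1-q\lambda)\}^{j+1}}{(j+1)(j+2)\{q(1-q)\}^j}.\tag{3.1}$$

Fix $0<\alpha<1$, let $z=\Phi^{-1}(1-\alpha/2)$, and let $\rho^{(k)}_{n,\alpha}$ be the $(1-\alpha)$-quantile of $B_n^{(k)}$. The $k$-WELRCI is

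$$[X_L^{(k)},X_U^{(k)}]=\{\theta:\ell_n(\theta)\le\rho_{n,\alpha}^{(k)}\}.$$

For model (1.1) we use two conditions.

**(C1)** There are $0<b_0<b$ with $b>\theta_0$, $F_0(b_0)>0$ and $F_0(b)<1$, such that $Z\in\{0\}\cup[b_0,b]$ almost surely and $\inf_{0\le x\le b}P\{Z\le x<Y\}>0$. Moreover, $Y$ has no atom in $[0,b]$ and $Z$ has none in $(0,b]$.

**(C2)** Near $\theta_0$, the variables $X,Y,Z$ have continuous densities, and those of $X$ and $Y$ are positive.

Under these conditions the asymptotic variance $\sigma^2$ of $\sqrt n\{\hat F_n(\theta_0)-q\}$ exists and is positive (Section 6).

**Theorem 1.** (i) *For any type of censoring and every $k\ge0$, whenever $|\hat\eta-q|<\hat\mu_2/2$,*

$$|\ell_n(\theta_0)-B_n^{(k)}|\le\frac4{k+2}\,\frac{n(\hat\eta-q)^2}{\hat\mu_2}\Big(\frac{2|\hat\eta-q|}{\hat\mu_2}\Big)^{k+1}.\tag{3.2}$$

(ii) *Under* (C1)–(C2), *for every $k\ge0$,*

$$P\{X_L^{(k)}\le\theta_0\le X_U^{(k)}\}=1-\alpha-I\{k\text{ odd}\}\frac{a_{k+1}\sigma^{k+1}z^{k+2}\phi(z)}{n^{(k+1)/2}}+O(n^{-(k+2)/2}).\tag{3.3}$$

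(iii) *Under* (C1)–(C2), *for every $r\ge1$, the corrected signed root $T_r(\theta)$ and the confidence set $I_r$ of Section 4, which depend only on the data, satisfy*

$$\sup_x|P\{T_r(\theta_0)\le x\}-\Phi(x)|=O(n^{-r/2}),\tag{3.4}$$

$$P\{\theta_0\in I_r\}=1-\alpha+O(n^{-\lceil r/2\rceil}).\tag{3.5}$$

*For all $\varepsilon,R>0$, with probability $1-O(n^{-R})$ the set $I_r$ is an interval lying between the two sets $\{\theta:\sqrt n|\hat F_n(\theta)-q|\le z\sigma\pm\varepsilon\}$. It misses $\theta_0$ on each side with probability $\alpha/2+O(n^{-r/2})$.*

**Corollary 1.** *Under* (C1)–(C2), *equation* (3.16) *of Ren* (2008), *that is,* (1.2) *without the first order term, holds for every $k$. The theoretical coverage errors for $k=0,2,4$ are $O(n^{-1})$, $O(n^{-2})$ and $O(n^{-3})$. For odd $k$ the order $n^{-(k+1)/2}$ is exact for the median, and for all but finitely many $q$.*

**Remark 1.** *The assumptions.* Ren's assumptions $\hat\eta\to q$ and $\hat\mu_2\to q(1-q)$ a.s. imply the hypothesis of (i) for all large $n$. For right censored data with continuous $Y$, (C1) follows from (C2). For doubly censored data, (C1) keeps left censoring away from the ends of the lifetime distribution; a restriction of this kind is also used by Chang (1990).

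**Remark 2.** *Censoring acts as smoothing.* Some censoring is needed in (iii). In a complete sample $T_r(\theta_0)$ is a function of a binomial count, so (3.4) fails for every $r\ge2$.

## 4. Implementation

### The NPMLE as a functional

Let $Q$ be a law of $(V,\delta)$, with $H_a(x)=Q\{V\le x,\delta=a\}$ and $H=H_1+H_2+H_3$. On an interval $[0,b]$, consider

$$d\Lambda=\frac{dH_1}{y},\qquad du=-\frac{dH_3}{F},\qquad \Lambda(0)=0,\quad u(b)=0,\tag{4.1}$$

where $F=1-e^{-\Lambda}$ and $y=1-H-u$. Call $(Q,\theta)$ *regular* if there is $b\ge\theta$ such that:

- $H$ has no atom in $[0,b]$, and $H_3$ is carried by $[0,b]$;
- (4.1) has a solution with $y>0$ on $[0,b]$, and with $F>0$ at $\theta$ and on the support of $H_3$.

The solution is then unique (Section 6), and we write $F(Q,\theta)$ for its value $F(\theta)$. This value does not depend on $b$. Under (C1), the true law $P$ gives the solution

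$$F=F_0,\qquad u(x)=P\{Z>x\},\qquad y(x)=P\{Z\le x<Y\}\{1-F_0(x)\},$$

so $(P,\theta_0)$ is regular.

Given a sample of size $n$ from $Q$, let $Q_n$ be the empirical law with each atom spread uniformly over a short interval ending at it, keeping its label. The intervals are so short that the order among the observations and the points $0,\theta,b$ is preserved. Only this order will matter. The Appendix shows that

$$F(P_n,\theta)=\hat F_n(\theta)\quad\text{whenever $(P_n,\theta)$ is regular.}\tag{4.2}$$

### Correction of the signed root

Let $\|Q-Q'\|$ be the largest uniform distance on $[0,b]$ between corresponding functions $H_a$. In the next definitions, $(Q,\theta)$ is regular, and moments under $Q$ are conditional on $\|Q_n-Q\|\le\varepsilon$ for a sufficiently small fixed $\varepsilon$. The complement is exponentially rare, so $\varepsilon$ does not affect the coefficients of any expansion. Put

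$$\sigma^2(Q,\theta)=\lim_{n\to\infty}n\operatorname{Var}_QF(Q_n,\theta).$$

For right censored data, $\sigma^2(P_n,\theta)/n$ is Greenwood's estimate. Where $\sigma(Q,\theta)>0$, define, with $F=F(Q,\theta)$,

$$g_*(Q,\theta)=\operatorname{sgn}(F-q)\frac{\{2\,\mathrm{KL}(F)\,F(1-F)\}^{1/2}}{\sigma(Q,\theta)},\qquad T_1(\theta)=\sqrt n\,g_*(P_n,\theta).$$

Thus $T_1$ is the studentized signed root of the unsmoothed statistic of Section 2.

Suppose $T_j$ has been defined. Let $e_{j,l}(Q,\theta)$ be the coefficient of $n^{-j/2}$ in the expansion of the $l$th cumulant of $T_j(\theta)$ when the sample is drawn from $Q$. With $\mathrm{He}_l$ the monic Hermite polynomials for the weight $\phi$, set

$$T_{j+1}(\theta)=T_j(\theta)-n^{-j/2}\sum_{l=1}^{j+2}\frac{e_{j,l}(P_n,\theta)}{l!}\,\mathrm{He}_{l-1}(T_1(\theta)).\tag{4.3}$$

Section 6 proves that these expansions exist. Their coefficients are obtained by solving finitely many linear differential equations along with (4.1), so no resampling is needed.

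Put $T_r(\theta)=\infty$ if $(P_n,\theta)$ is not regular or $\sigma(P_n,\theta)=0$. The confidence set is

$$I_r=\{\theta:\ |\hat F_n(\theta)-q|\le n^{-1/3},\ |T_r(\theta)|\le z\}.$$

By (3.5), studentization alone ($r=1$) gives error $O(n^{-1})$, and $r=3$ gives $O(n^{-2})$.

## 5. Concluding remarks

For right censored and doubly censored data satisfying (C1)–(C2), coverage accuracy of every polynomial order is attainable without changing the interval to first order. The bounds are asymptotic, for a fixed law and a fixed order, and we make no claim about the best order for a given sample size.

For interval censored data, and for partly interval censored designs other than the one in Section 1, only part (i) of Theorem 1 applies. Left censoring that extends to the ends of the lifetime distribution remains to be treated, as does the bootstrap estimate of $\rho_{n,\alpha}^{(k)}$.

## 6. Proofs

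**Proof of Theorem 1(i).** We have $|U_i|\le1$, and $\operatorname{Re}(1+v)^{-1}>1/2$ for $|v|<1$. Hence $\omega$ is analytic with $|\omega|\ge\hat\mu_2/2$ in the unit disc. By Lagrange's inversion theorem, for $|x|<\hat\mu_2/2$ the equation $\lambda\omega(\lambda)=x$ has a unique root in that disc, namely

$$\lambda(x)=\sum_{j\ge0}\frac{x^{j+1}}{j+1}[\lambda^j]\,\omega(\lambda)^{-j-1}.$$

Let $x_0=\hat\eta-q$ and $\lambda_0=\lambda(x_0)$, which is real. Since

$$\sum_i\frac{\hat p_iU_i}{1+\lambda U_i}=x_0-\lambda\omega(\lambda),$$

the vector $p_i=\hat p_i/(1+\lambda_0U_i)$ is feasible in (2.1). It is optimal by Jensen's inequality. Therefore

$$\frac{\ell_n(\theta_0)}{2n}=\int_0^{\lambda_0}\{x_0-\lambda\omega(\lambda)\}\,d\lambda=\int_0^{x_0}\lambda(x)\,dx=\frac{x_0^2}{2\hat\mu_2}\sum_{j\ge0}\hat a_jx_0^j.\tag{6.1}$$

Cauchy's estimate gives $|\hat a_j|\le4(2/\hat\mu_2)^j/\{(j+1)(j+2)\}$. Summing over $j>k$ yields (3.2). □

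From now on, $c$ and $C$ are positive constants independent of $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-R})$ for every $R$. The symbol $O_*$ denotes a bound in every $L^p$, $p<\infty$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|Q_n-Q\|$ is $O_*(n^{-1/2})$ and is at most $n^{-2/5}$ w.o.p.

### A class of functionals

Fix $b$ and a small $c_0>0$, and consider laws with no atom in $[0,b]$. Let $w$ be smooth, positive and nonincreasing, constant on $(-\infty,0]$, and equal to $1/v$ for $v\ge c_0$. Replace (4.1) by

$$d\Lambda=w(y)\,dH_1,\quad dh=dH,\quad du=-w(F)\,dH_3,\qquad(\Lambda,h,u)(0)=(0,0,s),\tag{6.2}$$

where $y=1-h-u$ and $F=1-e^{-\Lambda}$. The linearization in $(\Lambda,u)$ is

$$d\dot\Lambda=|w'(y)|\,\dot u\,dH_1,\qquad d\dot u=|w'(F)|(1-F)\,\dot\Lambda\,dH_3.\tag{6.3}$$

Its coefficients are nonnegative, so $\partial_su(b)\ge1$. Hence exactly one value $s=s(Q)$ gives $u(b)=0$, and it lies in $[0,\sup w]$. Taking $c_0$ small proves the uniqueness asserted in Section 4.

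Call a regular pair *$c_0$-regular* if $y>c_0$ on $[0,b]$, $F>c_0$ on the support of $H_3$, and $c_0<F(\theta)<1-c_0$. At such pairs (4.1) and (6.2) agree. In this section $F(Q,\theta)$ is defined for all pairs by (6.2).

An *extension* of (6.2) is a finite-dimensional system

$$d\zeta=\sum_{a=1}^3v_a(\zeta)\,dH_a$$

whose first three coordinates obey (6.2) and whose other coordinates have constant initial values. The fields $v_a$ belong to $C_b^\infty$, meaning that they and all their derivatives are bounded. They may change once, at $x=\theta$. Let $\mathcal A$ be the class of functionals

$$g(Q,\theta)=\varphi(\zeta(b)),$$

where $\varphi$ is smooth and $\zeta$ solves an extension with $s=s(Q)$.

Smooth functions of finitely many members of $\mathcal A$ are in $\mathcal A$. So are smooth functions of $\zeta(\theta)$, such as $F(Q,\theta)$, because we may adjoin a copy of $\zeta$ frozen at $\theta$. We may also adjoin equations that are affine in the new unknowns, with coefficients smooth in the old ones. Their solutions are bounded uniformly in $Q$, $\theta$ and bounded $s$, so their fields can be cut off without effect.

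For an empirical law, $\zeta(b)$ is obtained by composing the flows $e^{v_a/n}$ in the order of the labels. We call this sequence of labels, with the position of $\theta$ marked, a *word*.

**Lemma 1.** *Let $g\in\mathcal A$.*

(a) *We have $|g(Q,\theta)-g(Q',\theta')|\le C\{\|Q-Q'\|+|H(\theta)-H(\theta')|\}$. The same bound holds uniformly for the trajectories, whether they start from $s(Q)$ and $s(Q')$ or from a common $s$.*

(b) *In a word of length at most $n$, insert maps $\mathrm{id}+\varepsilon_if_i$ at $j$ places, with the $f_i$ in a bounded subset of $C_b^\infty$, and solve $u(b)=0$ again. In a neighborhood of zero, the resulting value of $g$ is smooth in $(\varepsilon_1,\dots,\varepsilon_j)$. The neighborhood and the bounds on all derivatives are independent of $n$, the word and the places. In particular, the mixed difference over the $j$ insertions is $O(\prod_i|\varepsilon_i|)$.*

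*Proof.* (a) Subtract the two integral equations. Integrate by parts the term containing the difference of the driving measures; its integrand has uniformly bounded variation. The fields of the two systems differ only between $\theta$ and $\theta'$. Gronwall's inequality gives the stated bound plus $C|s-s'|$. Since $\partial_su(b)\ge1$, the case $s=s'$ bounds $|s(Q)-s(Q')|$.

(b) The total flow time is at most one. By the variational equations and Gronwall's inequality, the map defined by any subword has uniformly bounded derivatives of each positive order. Hence so does $\zeta(b)$ as a function of $(s,\varepsilon_1,\dots,\varepsilon_j)$. For small $\varepsilon_i$ we have $\partial_su(b)\ge1/2$, and the implicit function theorem applies. □

Call a function $G$ of at most $n$ i.i.d. observations *stable* if, for each $j\ge0$, its mixed differences under replacement of $j$ arguments are a.s. bounded by $C_jn^{-j}$. Sums and products of stable functions are stable. By Lemma 1(b), $g(Q_n,\theta)$ is stable for $g\in\mathcal A$, because a replacement is the difference of two insertions of maps $e^{v_a/n}$.

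Write $G=\sum_SG_S$ for the Hoeffding decomposition, and let $\Pi_DG=\sum_{|S|\le D}G_S$.

**Lemma 2.** *If $G$ is stable, then $|G_S|\le C_{|S|}n^{-|S|}$,*

$$\|G-\Pi_DG\|_2=O(n^{-(D+1)/2}),\qquad G-\Pi_1G=O_*(n^{-1}),$$

*and the $l$th cumulant of $G$ is $O(n^{1-l})$.*

*Proof.* Let $E_i$ integrate out the $i$th argument. Stability gives $|\prod_{i\in S}(1-E_i)G|\le C_{|S|}n^{-|S|}$, which bounds $G_S$. By orthogonality,

$$\|G-\Pi_DG\|_2^2\le\sum_{|S|=D+1}\Big\|\prod_{i\in S}(1-E_i)G\Big\|_2^2=O(n^{-D-1}).$$

Given the $i$th argument, $(1-E_i)(G-\Pi_1G)$ has mean zero and differences $O(n^{-2})$. By the bounded differences inequality it is $O_*(n^{-3/2})$. The martingale differences of $G-\Pi_1G$ are conditional expectations of these variables, so Burkholder's inequality gives $G-\Pi_1G=O_*(n^{-1})$.

For the cumulant of order $l\ge2$, replace $G$ by the bounded variable $\Pi_DG$ with $D$ large. The joint cumulant of $G_{S_1},\dots,G_{S_l}$ vanishes unless the intersection graph of the sets is connected. In that case $|\bigcup S_i|\le\sum|S_i|-l+1$. For given sizes there are thus $O(n^{\sum|S_i|-l+1})$ nonzero terms, each $O(n^{-\sum|S_i|})$. □

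**Lemma 3.** *For $g\in\mathcal A$ and any integer $R\ge1$, there are $g_j\in\mathcal A$ such that, whenever $H(b)\le1-c_0$,*

$$E_Q\,g(Q_n,\theta)=\sum_{j=0}^{R-1}n^{-j}g_j(Q,\theta)+O(n^{-R}).$$

*Proof.* We first remove the random initial value. For the system driven by $Q_n$ and started at $s$, write $f(s)=\varphi(\zeta(b))$ and $\upsilon(s)=u(b)$. Taylor's formula for $f\circ\upsilon^{-1}$ gives

$$g(Q_n,\theta)=\sum_{i=0}^{2R}\frac{(-\upsilon(s))^i}{i!}\Big(\frac1{\upsilon'(s)}\frac d{ds}\Big)^if(s)+O(|\upsilon(s)|^{2R+1}).$$

Take $s=s(Q)$, so that $\upsilon(s)=O_*(n^{-1/2})$ by Lemma 1(a). After the variational equations in $s$ are adjoined, the sum is a smooth function of the terminal state. It therefore suffices to expand $E\varphi(\zeta_n(b))$, where $\zeta_n(x)$ is the state reached from $s(Q)$ after applying the flows of all observations in $[0,x]$.

Let $\zeta$ be the trajectory driven by $Q$, let $\xi=\zeta_n-\zeta$ and let $\epsilon=1/n$. By Lemma 1(a), $\sup|\xi|=O_*(n^{-1/2})$. Observations with label $a$ arrive with intensity $n(1-h-\xi_h)\,dH_a/(1-h)$, where $h=H$ and $\xi_h$ is the $h$-coordinate of $\xi$. Hence, for every multi-index $\nu$,

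$$dE\xi^\nu=\sum_aE\,\Gamma_{a,\nu}(\zeta,\xi,\epsilon)\,dH_a,$$

where

$$\Gamma_{a,\nu}=\{1-\xi_hw(1-h)\}\frac{\{e^{\epsilon v_a}(\zeta+\xi)-\zeta\}^\nu-\xi^\nu}{\epsilon}-v_a(\zeta)\cdot\nabla_\xi\,\xi^\nu.$$

This function is smooth, also at $\epsilon=0$. Expand it in $(\xi,\epsilon)$ to total degree $2R$. The vector $\mathbf m=(E\xi^\nu)_{|\nu|\le2R}$ then satisfies

$$d\mathbf m=\sum_aA_a(\zeta,\epsilon)\,\mathbf m\,dH_a+O(n^{-R})\,dH.$$

The matrices $A_a$ are smooth in $\zeta$, polynomial in $\epsilon$, and do not otherwise depend on $Q$.

By Gronwall's inequality, dropping the last term changes $\mathbf m$ by $O(n^{-R})$. The Taylor coefficients in $\epsilon$ of the resulting solution satisfy a triangular system of affine equations, which we adjoin to the extension. Expanding $\varphi(\zeta(b)+\xi(b))$ to degree $2R$ completes the proof. □

If $(Q,\theta)$ is $c_0$-regular and $\varepsilon$ is small, then $(Q_n,\theta)$ is a.s. $c_0$-regular on the event $\|Q_n-Q\|\le\varepsilon$. This follows from Lemma 1(a), since observations with label 3 lie in the support of $H_3$. The conditional moments of Section 4 therefore differ from those of the cut-off functionals by exponentially small amounts. By Lemmas 2 and 3, $\sigma^2(Q,\theta)$ exists and agrees with a member of $\mathcal A$ at all $c_0$-regular pairs.

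### Exchanging strings of labels

Assume (C1)–(C2) from now on, and take $c_0$ so small that $(P,\theta_0)$ is $c_0$-regular. Define strings of labels by concatenation:

$$\mathsf a_1=1,\qquad\mathsf b_1=2,\qquad\mathsf a_{k+1}=\mathsf a_k\mathsf b_k,\qquad\mathsf b_{k+1}=\mathsf b_k\mathsf a_k.$$

For any extension, on either side of $\theta$, let $\Psi_{\mathsf a}$ be the composition of the flows $e^{\epsilon v_a}$ along a string $\mathsf a$. Then

$$\Psi_{\mathsf a_k}\circ\Psi_{\mathsf b_k}^{-1}=\mathrm{id}+\epsilon^kf_k+O(\epsilon^{k+1})\quad\text{in }C_b^\infty\tag{6.4}$$

for some $f_k\in C_b^\infty$. This is clear for $k=1$. If it holds for $k$, then both compositions of $\Psi_{\mathsf a_k}$ and $\Psi_{\mathsf b_k}$ equal $\Psi_{\mathsf b_k}\circ\Psi_{\mathsf b_k}+\epsilon^kf_k+O(\epsilon^{k+1})$. Their difference is $O(\epsilon^{k+1})$, and Taylor's formula in $\epsilon$ gives (6.4) for $k+1$.

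A block of $2^{k-1}$ consecutive observations is *active* if its labels form $\mathsf a_k$ or $\mathsf b_k$. Its *effect* on a statistic is the value with $\mathsf a_k$ in the block minus the value with $\mathsf b_k$, all other data being fixed.

**Lemma 4.** *For each $k\ge1$ there is a compact interval $J_k\subset(0,b)\setminus\{\theta_0\}$ on which the $H_a$ have continuous densities with $H_1',H_2'>0$, and there is a continuous nonconstant function $\kappa_k$ on $J_k$, with the following property. If $\|P_n-P\|\to0$ and $\theta^*\to\theta_0$, the effect on $F(P_n,\theta^*)$ of an active block located at $x\in J_k$ is*

$$n^{-k}\{\kappa_k(x)+o(1)\},$$

*uniformly over such blocks. Moreover, $\sigma=\sigma(P,\theta_0)>0$.*

*Proof.* Let $\epsilon=1/n$. Starting from the same state, the two strings give the same $h$ and $u$. Their values of $\Lambda$ differ by $D_k(y)$, where

$$D_1(y)=\log\frac y{y-\epsilon},\qquad D_{k+1}(y)=D_k(y)-D_k(y-2^{k-1}\epsilon).$$

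Thus $D_k(y)=c_k\epsilon^ky^{-k}+O(\epsilon^{k+1})$, with $c_1=1$ and $c_{k+1}=-k2^{k-1}c_k\ne0$.

We next compute the response to a small jump of $\Lambda$ at $x$. Along the trajectory of $P$, let $(l_-,u_-)$ solve (6.3) with value $(0,1)$ at $0$, and let $(l_+,u_+)$ solve it with value $(1,0)$ at $b$. The signs in (6.3) give $l_-(\theta_0)>0$ and $l_+\ge1$. The Wronskian $\Omega=l_+u_--l_-u_+$ is constant and equals $u_-(b)\ge1$.

Consider the solution of (6.3) with $\dot\Lambda(0)=\dot u(b)=0$ and a unit jump of $\dot\Lambda$ at $x$. It equals $u_+(x)(l_-,u_-)/\Omega$ to the left of $x$, and $u_-(x)(l_+,u_+)/\Omega$ to the right. By Lemma 1(a), the corresponding solutions for $P_n$ converge uniformly to those for $P$. Lemma 1(b) now gives the asserted effect, with

$$\kappa_k(x)=\frac{(1-q)c_k}{\Omega\,y(x)^k}\times\begin{cases}l_+(\theta_0)u_-(x),&x<\theta_0,\\ l_-(\theta_0)u_+(x),&x>\theta_0.\end{cases}$$

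Suppose $\kappa_k$ were constant on both one-sided neighborhoods of $\theta_0$. By (C2), $u_\pm$ and $y$ are continuously differentiable near $\theta_0$. Differentiating $u_\pm y^{-k}$ at $\theta_0$ gives

$$\frac{1-q}{q^2}H_3'\,l_\pm-k\frac{y'}y\,u_\pm=0.$$

Since $\Omega\ne0$, this forces $H_3'(\theta_0)=y'(\theta_0)=0$. But $y'=-H_1'-H_2'+H_3'(1-F_0)/F_0$, and $H_1',H_2'>0$ at $\theta_0$. This contradiction yields $J_k$.

Finally, let

$$\psi_n(o)=n\big[E\{F(P_n,\theta_0)\mid O_1=o\}-EF(P_n,\theta_0)\big].$$

By Lemmas 2 and 3, $\psi_n$ is bounded and $E\psi_n^2=\sigma^2+O(n^{-1})$. The case $k=1$ and bounded convergence give $\psi_n(x,1)-\psi_n(x,2)\to\kappa_1(x)$ on $J_1$. Both labels have positive density there and $\kappa_1\not\equiv0$, so $\sigma>0$. □

### Edgeworth expansions

Put

$$\psi=\psi_n/(E\psi_n^2)^{1/2},\qquad L=n^{-1/2}\sum_i\psi(O_i).$$

Each moment of $L$ is within $O(n^{-1/2})$ of that of a standard normal variable $\mathcal N$.

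Call $\{x:|x-\theta_0|\le n^{-1}\log^2n\}$ the *window*. Let $\mathcal W$ be generated by the indices, values and labels of the observations in it. Let $\gamma\in[0,1]$ and $\theta^*\ge\theta_0$ be $\mathcal W$-measurable, with $\theta^*$ in the window and at most one uncensored observation in $(\theta_0,\theta^*]$. A statistic is *admissible* if it has the form

$$T=\sqrt n\,\{F(P_n,\theta^*)-q\}M+n^{-1/2}N.\tag{6.5}$$

Here $M$ and $N$ are fixed smooth functions of $\gamma$, $1/n$ and finitely many $g(P_n,\theta^*)$ with $g\in\mathcal A$. We also require that $M=1/\sigma$ when $(P_n,\theta^*,1/n)$ is replaced by $(P,\theta_0,0)$.

Since $F(P_n,\theta^*)-F(P_n,\theta_0)=O(n^{-1})$, Lemmas 1–3 give

$$T=L+O_*(n^{-1/2}).\tag{6.6}$$

**Lemma 5.** *If $T$ is admissible, then $\sup_{n^{1/4}\le|t|\le n^R}|Ee^{itT}|=O(n^{-R})$ for every $R$.*

*Proof.* We may take $t>0$. Put $G=T/\sqrt n$ and $\tau=t\sqrt n$, and choose $k\ge1$ such that

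$$\beta=\tau n^{-k}\in[n^{-1/4},n^{3/4}).$$

Only finitely many $k$ occur. Let $\varsigma=\min(1,\beta)$.

*Step 1: many blocks have effects away from the lattice.* Cut the ordered observations in $J_k$ into consecutive blocks of length $2^{k-1}$. Given all the $V_i$, the labels are independent, and in $J_k$ the labels 1 and 2 have probabilities bounded below. So w.o.p. every run of $\lceil\log^2n\rceil$ blocks contains an active block.

Let $d_i$ be the effect of active block $i$ on $G$. For large $n$ the window is disjoint from $J_k$, so exchanges do not alter $\gamma$ or $\theta^*$. By (6.4) and Lemma 1(b), the effects on $M$ and $N$ are $O(n^{-k})$. Hence (6.5) and Lemma 4 give, w.o.p. and uniformly in the location $x_i$ of the block,

$$n^kd_i=\kappa_k(x_i)/\sigma+o(1).\tag{6.7}$$

We also have

$$n^k|d_i-d_{i'}|\le C|i-i'|/n.\tag{6.8}$$

To see this, write $G=\varphi(\zeta(b))$. Let $\zeta_i$ be the state after block $i$, and let $\mathbf J_i$ be the Jacobian of the map from that state to $\zeta(b)$. By (6.4) and implicit differentiation,

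$$n^kd_i=\mathbf c\,\mathbf J_if_k(\zeta_i)+O(n^{-1}),\qquad \mathbf c=\nabla\varphi-\frac{\nabla\varphi\cdot\partial_s\zeta(b)}{\partial_su(b)}\,\mathbf e_u,$$

where $\mathbf e_u$ extracts the $u$-coordinate. The row vector $\mathbf c$ is bounded and independent of $i$, while $\mathbf J_i$ and $\zeta_i$ change by $O(n^{-1})$ per observation. This proves (6.8).

The locations of the active blocks are w.o.p. $o(1)$-dense in $J_k$, and $\kappa_k$ is nonconstant. By (6.7) and (6.8), the numbers $n^kd_i$ are therefore w.o.p. $Cn^{-1}\log^2n$-dense in a fixed interval $\mathcal J$ of positive length.

The set $\{v\in\mathcal J:\operatorname{dist}(\beta v,2\pi\mathbb Z)\ge c\varsigma\}$ contains disjoint intervals, each of length at least $cn^{-3/4}$, with total length at least $c$. Indeed, if $\beta|\mathcal J|\ge4\pi$, use the middle halves of the full periods in $\beta\mathcal J$. Otherwise use the middle third of the longest component of $\beta\mathcal J\setminus2\pi\mathbb Z$. Consequently, w.o.p. at least $cn/\log^2n$ active blocks satisfy

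$$\operatorname{dist}(\tau d_i,2\pi\mathbb Z)\ge c\varsigma.\tag{6.9}$$

*Step 2: conditioning.* Independently of the data, select each block independently with probability $\log^5n/(n\varsigma^2)$. Let $\mathcal B$ be the set of selected active blocks. By Chernoff's bounds, w.o.p.

$$|\mathcal B|\le m:=2\varsigma^{-2}\log^5n,$$

and at least $c\varsigma^{-2}\log^3n$ members of $\mathcal B$ satisfy (6.9).

Let $\mathcal F$ be generated by all the $V_i$, the selection, the set $\mathcal B$ and all labels outside $\mathcal B$. For $i\in\mathcal B$, let $\xi_i$ indicate that block $i$ carries $\mathsf a_k$. Given $\mathcal F$, the $\xi_i$ are independent, with success probabilities in $[c,1-c]$.

Regard $G$ as a function of $\xi\in\{0,1\}^{\mathcal B}$. By (6.4) and Lemma 1(b), its mixed differences satisfy $|\Delta_SG|\le C_{|S|}n^{-k|S|}$ at every vertex. Our choices give, for large $n$,

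$$mn^{-k}\le n^{-1/3},\qquad \tau m^2n^{-2k}\le4n^{-1/4}\log^{10}n.\tag{6.10}$$

Let $d_i^0=\Delta_{\{i\}}G(0)$. When $|\mathcal B|\le m$, we have $\tau|d_i^0-d_i|\le C\tau mn^{-2k}=o(\varsigma)$. Thus the following $\mathcal F$-measurable event holds w.o.p.: $|\mathcal B|\le m$, and at least $c\varsigma^{-2}\log^3n$ of the $d_i^0$ satisfy (6.9), with a smaller $c$. We work on this event.

*Step 3: the nonlinear part.* Repeated telescoping gives Newton's formula

$$G(\xi)=G(0)+\sum_jd_j^0\xi_j+\sum_{2\le|S|\le D}\Delta_SG(0)\,\xi^S+O\big((mn^{-k})^{D+1}\big),$$

where $\xi^S=\prod_{j\in S}\xi_j$. By (6.10), for a large fixed $D$ the remainder times $\tau$ is $O(n^{-R})$. Also, the absolute coefficients of the last sum, multiplied by $\tau$, add up to $O(n^{-1/5})$.

Expand the exponential of that sum to a large fixed order. Up to $O(n^{-R})$, this writes $e^{i\tau G}$ as $\exp(i\tau\sum_jd_j^0\xi_j)$ times a polynomial in $\xi$ with bounded degree and bounded sum of absolute coefficients. For each of its monomials, conditional independence gives

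$$\Big|E\Big\{\xi^S\exp\Big(i\tau\sum_jd_j^0\xi_j\Big)\,\Big|\,\mathcal F\Big\}\Big|\le(1-c\varsigma^2)^{c\varsigma^{-2}\log^3n-|S|}=O(n^{-R}).$$

All bounds are uniform in $t$, and the lemma follows. □

**Lemma 6.** *Let $T$ be admissible. For every $R$ and every sufficiently large fixed $D$, uniformly in $x$,*

$$P\{T\le x\}=\Phi(x)-\phi(x)\sum_{l=1}^D\frac{E\,\mathrm{He}_l(T)}{l!}\,\mathrm{He}_{l-1}(x)+O(n^{-R}).\tag{6.11}$$

*Proof.* Let $R$ be a positive integer. By (6.6), for real $|t|\le n^{1/4}$,

$$Ee^{itT}=\sum_{j<4R}\frac{(it\sqrt n)^j}{j!}E\Big\{e^{itL}\Big(\frac{T-L}{\sqrt n}\Big)^j\Big\}+O(n^{-R}).$$

Condition on $\mathcal W$, and discard the negligible event that the window contains more than $\log^3n$ observations. The remaining observations are conditionally i.i.d., and $\{(T-L)/\sqrt n\}^j$ is a stable function of them, with uniform constants. By Lemma 2, we may replace it by a Hoeffding truncation of large fixed degree, at total cost $O(n^{-R})$. Denote the resulting entire function of $t$ by $f_n(t)$.

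There are polynomially many terms in the truncation. Each is bounded and involves boundedly many observations outside the window. Integrating out the other $n'=n-O(\log^3n)$ observations produces a factor $\chi(t)^{n'}$, where $\chi$ is the characteristic function of $\psi(O)/\sqrt n$ given that $V$ is outside the window.

Under that conditional law, $\psi$ is bounded, with mean $O(n^{-1}\log^2n)$ and variance $1+O(n^{-1}\log^2n)$. Expanding $\log\chi$ therefore gives

$$|e^{t^2/2}f_n(t)|\le n^C\exp(C|t|^3/\sqrt n)\qquad\text{for complex }|t|\le n^{1/4}.\tag{6.12}$$

Let $\pi_n$ be the Taylor polynomial of degree $D$ of $e^{t^2/2}f_n(t)$. For large $D$, Cauchy's estimates on the circle $|t|=n^{1/6}$ show that its error is $O(n^{-R})$ on $|t|\le n^{1/12}$. For real $|t|\ge n^{1/12}$, the function $e^{-t^2/2}\pi_n(t)$ is $O(n^{-R})$. So is $Ee^{itT}$ on $n^{1/12}\le|t|\le n^R$, by (6.12) and Lemma 5. Hence

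$$Ee^{itT}=e^{-t^2/2}\pi_n(t)+O(n^{-R}),\qquad |t|\le n^R.$$

It remains to identify $\pi_n$. On $[-1,1]$, the function $\Upsilon(t)=e^{t^2/2}Ee^{itT}-\pi_n(t)$ is $O(n^{-R})$. Each of its derivatives is $O(1)$, because $T$ has bounded moments and $\pi_n$ is a bounded polynomial of fixed degree. The interpolation inequality

$$|\Upsilon^{(l)}(0)|\le C\big(\|\Upsilon\|_\infty^{1/2}\|\Upsilon^{(2l)}\|_\infty^{1/2}+\|\Upsilon\|_\infty\big)$$

shows that the coefficient of $t^l$ in $\pi_n$ is $i^lE\,\mathrm{He}_l(T)/l!+O(n^{-R/2})$.

Thus $Ee^{itT}$ differs from the Fourier–Stieltjes transform of the expansion in (6.11) by $O(\min\{|t|,n^{-R/2}\})$ for $|t|\le n^R$. Esseen's smoothing inequality gives (6.11) with error $O(n^{-R/2}\log n)$. Since $R$ is arbitrary, the lemma follows. □

We record a consequence. Suppose that $T$ and $T'$ are admissible and that, for a polynomial $p$ and an integer $j\ge1$,

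$$T'=T+n^{-j/2}p(L)+O_*(n^{-(j+1)/2}).\tag{6.13}$$

By (6.6) and $\mathrm{He}_l'=l\,\mathrm{He}_{l-1}$,

$$E\,\mathrm{He}_l(T')-E\,\mathrm{He}_l(T)=n^{-j/2}\,l\,E\{\mathrm{He}_{l-1}(\mathcal N)p(\mathcal N)\}+O(n^{-(j+1)/2}).\tag{6.14}$$

Insert this in (6.11) and sum the Hermite expansion of $p$. Uniformly in $x$,

$$P\{T'\le x\}-P\{T\le x\}=-n^{-j/2}p(x)\phi(x)+O(n^{-(j+1)/2}).\tag{6.15}$$

Lemma 6 also shows that the largest atom of an admissible statistic has mass $O(n^{-R})$ for every $R$.

### Coverage

**Proof of Theorem 1(ii).** W.o.p. the pair $(P_n,\theta_0)$ is $c_0$-regular, and the window contains an uncensored observation on each side of $\theta_0$. By the Appendix, the support points with $W_{j-1}<\theta_0\le W_j$ are then the nearest such observations. Take

$$\theta^*=W_j,\qquad\gamma=\frac{\theta_0-W_{j-1}}{W_j-W_{j-1}},$$

computed from these two observations. If the window lacks one of them, take $\theta^*=\theta_0$ and $\gamma=0$.

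With $F$ and $y$ evaluated at $(P_n,\theta^*)$, the Appendix gives w.o.p.

$$\hat p_j=n^{-1}(1-F)w(y),\qquad\hat\eta=F-(1-\gamma)\hat p_j.$$

The $U_i$ take the values $1-q$, $\gamma-q$ and $-q$, with total weights $F-\hat p_j$, $\hat p_j$ and $1-F$.

By (6.1) and the implicit function theorem, the ratios of $\ell_n(\theta_0)$ and $B_n^{(k)}$ to $n(\hat\eta-q)^2$ extend to smooth functions of $(F,\hat p_j,\gamma)$ near $\{(q,0)\}\times[0,1]$. On that set both equal $1/\{q(1-q)\}$, and

$$\omega(\lambda)=\frac{q(1-q)}{(1+(1-q)\lambda)(1-q\lambda)},$$

which gives (3.1). Hence

$$T=\frac{\operatorname{sgn}(\hat\eta-q)}\sigma\{q(1-q)B_n^{(k)}\}^{1/2},\qquad T'=\frac{\operatorname{sgn}(\hat\eta-q)}\sigma\{q(1-q)\ell_n(\theta_0)\}^{1/2}$$

agree w.o.p. with admissible statistics, by which we replace them. Admissible statistics are $O(\sqrt n)$, so exceptional events do not affect the moment bounds below.

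Apply (3.2) with $k+1$ in place of $k$. Since $\hat\eta-q=\sigma L/\sqrt n+O_*(n^{-1})$, we obtain (6.13) with

$$j=k+1,\qquad p(x)=\tfrac12a_{k+1}\sigma^{k+1}x^{k+2}.$$

Let $x_n=\{q(1-q)\rho_{n,\alpha}^{(k)}\}^{1/2}/\sigma$. Since atoms are negligible, $P\{|T|\le x_n\}=1-\alpha+O(n^{-R})$ for every $R$. By (6.6) and (6.11), $x_n=z+O(n^{-1/2})$. Finally, (6.15) gives

$$P\{|T'|\le x_n\}=1-\alpha-n^{-(k+1)/2}\{p(z)-p(-z)\}\phi(z)+O(n^{-(k+2)/2}),$$

which is (3.3). □

**Proof of Theorem 1(iii).** *The recursion is well defined.* We claim that, on $c_0$-regular pairs with $\sigma^2(Q,\theta)>c_0$,

$$T_j/\sqrt n=g_*+g_*^2g_0+\sum_{i\ge1}n^{-i}g_i.\tag{6.16}$$

Here the sum is finite, all functionals are evaluated at the empirical law, and each agrees with a member of $\mathcal A$.

The claim holds for $j=1$, because $g_*/(F-q)$ is a smooth function of $(F,\sigma^2)\in(0,1)\times(0,\infty)$. Suppose it holds for $j$. As noted after Lemma 3, we may use the versions in $\mathcal A$ when expanding moments. Cumulants are polynomials in moments, so Lemmas 2 and 3 show that the $l$th cumulant of $T_j$ has an asymptotic expansion

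$$\sum_{i\ge l-1}n^{l/2-i}g_{l,i}(Q,\theta),\qquad g_{l,i}\in\mathcal A.$$

Thus $e_{j,l}$ exists and agrees with a member of $\mathcal A$. It vanishes unless $l\le j+2$ and $l-j$ is even.

It follows that each term added to $T_j/\sqrt n$ by (4.3) is a multiple of $n^{-(j+1-d)/2}e_{j,l}\,g_*^d$, where $j+1-d$ is even and nonnegative. Either it contains a positive integer power of $1/n$, or $d=j+1\ge2$. This proves (6.16) for $j+1$. The argument applies for every $b$ and $c_0$, so it justifies the definitions of Section 4 at every regular pair with positive variance.

Now decrease $c_0$ so that $\sigma^2>c_0$. At $(P,\theta_0)$, the smooth function $g_*/(F-q)$ equals $1/\sigma$. By (6.16), $T_j(\theta_0)$ agrees w.o.p. with an admissible statistic, which we denote by $T_j$.

*Accuracy.* We show by induction that

$$E\,\mathrm{He}_l(T_j)=O(n^{-j/2})\qquad\text{for every }l\ge1.\tag{6.17}$$

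For $j=1$ this follows from (6.6). Assume it for $j$. The formal power series identity

$$\log\sum_{l\ge0}E\,\mathrm{He}_l(T_j)\frac{t^l}{l!}=\sum_{l\ge1}\operatorname{cum}_l(T_j)\frac{t^l}{l!}-\frac{t^2}2$$

then gives

$$E\,\mathrm{He}_l(T_j)=n^{-j/2}e_{j,l}(P,\theta_0)+O(n^{-(j+1)/2}).\tag{6.18}$$

By (4.3) and Lemma 1(a), the pair $T_j,T_{j+1}$ satisfies (6.13) with $p=-\sum_le_{j,l}(P,\theta_0)\mathrm{He}_{l-1}/l!$. By orthogonality, (6.14) cancels the leading term of (6.18). This proves (6.17).

Lemma 6 now gives (3.4). In the expansion of $P\{|T_r|\le z\}$ only even $l$ contribute, and for these $e_{r,l}=0$ when $r$ is odd. By (6.18),

$$P\{|T_r|\le z\}=1-\alpha+O(n^{-\lceil r/2\rceil}).$$

Let $\Theta_n=\{\theta:|\hat F_n(\theta)-q|\le n^{-1/3}\}$. By Lemma 1(a), $\sup_{[0,b]}|\hat F_n-F_0|\le Cn^{-2/5}$ w.o.p. On that event, $\Theta_n$ is an interval of length $O(n^{-1/3})$ containing $\theta_0$. This proves (3.5).

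*Shape of the set.* By Lemma 1(a) and (6.16), w.o.p. and uniformly on $\Theta_n$,

$$T_r(\theta)/\sqrt n=\{\hat F_n(\theta)-q\}M(\theta)+N(\theta)/n,\qquad M(\theta)=1/\sigma+o(1),\quad N(\theta)=O(1).$$

This gives the two inclusions in the theorem.

If $H_1(\theta)=H_1(\theta')$, then $F(Q,\theta)=F(Q,\theta')$, and the same holds a.s. for the empirical law of a sample from $Q$. By induction on their definitions, $\sigma$ and all the $e_{j,l}$ agree at $(Q,\theta)$ and $(Q,\theta')$. Hence, on $\Theta_n$, $T_r(\theta)$ changes only at uncensored observations.

At such an observation $\hat F_n$ increases by at least $1/n$ (Appendix), while $M$ and $N$ change by $O(n^{-1})$. The increment of $T_r/\sqrt n$ is therefore at least $c/n-Cn^{-4/3}>0$. So w.o.p. $T_r$ is nondecreasing on $\Theta_n$, and $I_r$ is an interval. It misses $\theta_0$ on the two sides exactly when $T_r(\theta_0)>z$ and $T_r(\theta_0)<-z$, respectively. The last assertion follows from (3.4). □

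**Proof of Corollary 1.** The upper bounds follow from (3.3). For odd $k$, the numerator of $a_{k+1}$ in (3.1) is a polynomial in $q$. At $q=1/2$ it equals $2[\lambda^{k+1}](1-\lambda^2/4)^{k+2}\ne0$, so it has only finitely many zeros. □

## Appendix

**Proof of (4.2).** We verify the usual optimality conditions; compare Mykland and Ren (1996). Let $F,y$ solve (4.1) for $P_n$, and put $K=y/(1-F)>0$. Direct differentiation gives

$$dF=\frac{dH_1}K,\qquad dK=-\frac{dH_2}{1-F}+\frac{dH_3}F,\qquad K(0)=1-\int_0^b\frac{dH_3}F.$$

Hence

$$K(x)=1-\int_0^x\frac{dH_2}{1-F}-\int_x^b\frac{dH_3}F\le1.\tag{A.1}$$

Now collapse the short intervals back to the observations. On $[0,b]$, $F$ becomes a step function that jumps exactly at the uncensored observations. Since $K$ is constant across each of them, the jump is

$$\frac1{nK}=\frac{1-F}{ny}\ge\frac1n.$$

No observation beyond $b$ has label 3. Each such observation contributes to the likelihood a factor $1-F(b)$, times a factor depending only on the conditional distribution beyond $b$. It therefore suffices to maximize $\prod_iF\{\mathcal S_i\}$, where $\mathcal S_i=(b,\infty]$ if $V_i>b$, and otherwise $\mathcal S_i$ is $\{V_i\}$, $(V_i,\infty]$ or $[0,V_i]$ according to the label. Let

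$$d(x)=\frac1n\sum_i\frac{I\{x\in\mathcal S_i\}}{F\{\mathcal S_i\}}.$$

By (A.1), $d=1$ at the uncensored observations in $[0,b]$, and $d<1$ elsewhere in $[0,b]$. Since $y(b)=1-H(b)$, also $d=1$ beyond $b$. For any distribution $\tilde F$, the inequality $\log v\le v-1$ gives

$$\frac1n\sum_i\log\frac{\tilde F\{\mathcal S_i\}}{F\{\mathcal S_i\}}\le\int d(x)\,\tilde F(dx)-1\le0.$$

Equality forces $\tilde F\{\mathcal S_i\}=F\{\mathcal S_i\}$ for all $i$ and $\tilde F\{d<1\}=0$. Hence the NPMLE equals $F$ on $[0,b]$. Since $y(b)>0$, the largest observation exceeds $b$, and the adjustment in Section 2 has no effect on $[0,b]$. □
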